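\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newtheorem{prop}{Property}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\xs}{x^*}
\newcommand{\ys}{y^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{DPLR and BAP: Solving the $\ell_1$-regularized least squares problem
with an optimal number of matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, how many matrix-vector
products are needed to solve the $\ell_1$-regularized least squares problem.
The answer holds for every accuracy, including zero, for every sequence of
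bounds on the singular values, and for all bounds on the residual and on the
$\ell_1$ and $\ell_2$ norms of a solution. Two deterministic methods give the
upper bound. The first is a proximal quasi-Newton method with a ``diagonal
plus low rank'' (DPLR) metric. After $O(k)$ products its error is
$O(s_k^2R^2/k^3)$, where $R$ bounds the $\ell_1$ norm of a solution and $s_k$
is the $k$th singular value of the matrix. The second, ``ball and perceptron''
(BAP), finds an exact minimizer with at most $1+22s_1^2\|\ys\|^2$ products,
where $\ys$ is the dual solution. It also applies to basis pursuit and to other
convex losses. The matching lower bound is valid for randomized algorithms.
\end{abstract}

\section{Introduction}

In compressive sensing, a signal $x\in\R^n$ with few nonzero entries is to be
reconstructed from measurements $b\approx Ax$, where $A\in\R^{m\times n}$ has
far fewer rows than columns. One convex formulation of this task is
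\begin{equation}\label{BP}
\min\ \|x\|_1\quad\text{s.t.}\quad \|Ax-b\|\le\eta,
\end{equation}
which for $\eta=0$ is basis pursuit. Another is basis pursuit denoising (BPDN),
\begin{equation}\label{BPDN}
\min\ F(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1,\qquad \lambda>0.
\end{equation}
Solvers for large instances use $A$ only through multiplications by $A$ and
$A^t$, and they are commonly compared by the number of such products.

Karimi and Vavasis \cite{KV} introduced the proximal quasi-Newton method IMRO
for \eqref{BPDN}. They proved that its variant IMRO-1D has objective error
$O(1/k)$ after $k$ iterations. For the accelerated variant FIMRO they proved
\begin{equation}\label{old}
F(x^k)-F(\xs)\le \frac{4L\|x^0-\xs\|^2}{(k+2)^2},\qquad L=\|A\|^2 .
\end{equation}
Recently Ouyang \cite{Ouyang} obtained the rate $O(LR^2/k^3)$ for convex
quadratics on an $\ell_1$ ball of radius $R$.

We improve on these bounds and show that the improvement is the best possible.
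Let $L_1\ge L_2\ge\cdots>0$ and $R_1,R_2,Y>0$. Suppose that the singular values
$s_j(A)$ and some minimizer $\xs$ of \eqref{BPDN} satisfy
\begin{equation}\label{class}
s_j(A)^2\le L_j\ \ (j\ge1),\qquad \|\xs\|_1\le R_1,\qquad \|\xs\|\le R_2,
\qquad \|b-A\xs\|\le\lambda Y .
\end{equation}
For $\epsilon\ge0$, let $K$ be the smallest integer $k\ge1$ such that
\begin{equation}\label{Kdef}
\psi(k):=L_{k+1}\min\Big\{\frac{R_2^2}{k^2},\frac{R_1^2}{k^3}\Big\}\le\epsilon
\qquad\text{or}\qquad k\ge L_1Y^2 .
\end{equation}
Our main result, Theorem~\ref{main}, is that a deterministic method reaches
error $\epsilon$ with $23K$ products, and that every method, even a randomized
one, needs $\Omega(K)$ products.

Each alternative in \eqref{Kdef} improves on the earlier rates. By the first,
the Lipschitz constant $L_1$ can be replaced by $L_{k+1}$. If $L_j=j^{-a}$, for
example, the error is of order $k^{-3-a}$ instead of $k^{-3}$. By the second,
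the error is exactly zero after $O(1+L_1Y^2)$ products. This count does not
involve the dimensions, a condition number, a strict complementarity margin, or
the size of $\xs$.

These are bounds on the number of products, in exact arithmetic. As in
\cite{Ouyang}, convex subproblems whose data are explicitly known are solved
exactly. They cost more than the linear-time subproblem of IMRO, and we make no
claim about total running time.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:rel} describes earlier
work. DPLR is defined in Section~\ref{sec:alg} and analyzed in
Section~\ref{sec:cnv}. Section~\ref{sec:bap} treats BAP. The lower bound and the
main theorem are in Section~\ref{sec:opt}, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|x\|_H^2=x^tHx$ when $H\succeq0$. The coordinate vectors
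are $e_j$, the all-ones vector is $\mathbf 1$, and the identity matrix is $\I$.
The columns of $A$ are $a_j$. Its singular values are
$s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. We put $Q=A^tA$.

A \emph{product} is an evaluation of $Av$ or $A^tv$ at a vector chosen by the
algorithm. A \emph{$Q$-product} is an evaluation of $Qv$, and costs two products.
An algorithm is given all problem data except $A$, which it can access only
through products.

The conjugate of a convex function $\phi$ is $\phi^*$, and $\dom\phi$ is the set
where $\phi$ is finite. A Gaussian vector or matrix has independent standard
normal entries.

\section{Related Work}\label{sec:rel}

The rate \eqref{old} is that of FISTA \cite{BT}. Its constant was improved by
OptISTA \cite{JDR}, and its order is optimal when only $L$ and $\|x^0-\xs\|$ are
bounded \cite{Nem}. On an $\ell_1$ ball, Ouyang \cite{Ouyang} proved the bound
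$27LR^2/((T+1)^2(T-2))$ after $T$ Hessian-vector products. Mart\'inez-Rubio,
Bullins, Guzm\'an and Molina \cite{MBGM} obtained the same order, up to
logarithms, for general smooth convex functions. The device that gives the third
power of $k$ in DPLR is Ouyang's: shorten the step when a coordinate reaches a
threshold, and then learn that column of $Q$ by a symmetric rank-one update. Our
balancing of the two kinds of steps also follows that paper. We shorten a step
by averaging two states of an accelerated method, as in \cite{CHJJS}.

Without a regularizer, conjugate gradients removes the effect of $r$ large
eigenvalues in $r$ extra iterations \cite{AL}. With a regularizer, the usual
substitute is a randomized low-rank preconditioner \cite{MJ,HXHF}. Block Krylov
iteration \cite{MM} approximates $A$ to spectral error $O(s_{r+1}(A))$ with
$O(r\log n)$ products. Combined with \cite{BT} or \cite{Ouyang}, it would give a
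randomized form of our Theorem~\ref{fixed} with overhead $O(r\log n)$ in place of
$2r$. Karmarkar, O'Carroll and Sidford \cite{KOS} learn a low-rank part of $A$
deterministically, whenever a step violates a smoothness test. Their bounds for
Euclidean composite games depend on Schatten norms of $A$. DPLR follows the same
principle, but an orthogonality argument makes its bound independent of the $r$
largest singular values.

Safe screening identifies the active set of \eqref{BPDN} after finitely many
iterations \cite{FGS,NFS}. The number of iterations depends on a margin and on
the convergence rate of the underlying solver. Working set methods
\cite{JG,MGS,CW} solve a sequence of problems on subsets of the columns, and BAP
belongs to this family. One of its two steps is the ball-proximal step, whose
distance inequality appears in \cite{GLRR}. The other is a perceptron update,
which we count as in the mistake bound for nonseparable data \cite{FS}. We know
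of no earlier bound on the cost of an exact solution in terms of $\|A\|$ and the
norm of the dual solution alone.

Lower bounds for randomized algorithms that solve linear systems are proved in
\cite{BHSW,DEM,DMMM}. We use the idea, found in \cite{BHSW,DMMM}, that a Gaussian
or Wishart matrix keeps an independent block of the same kind after adaptive
queries. We need a bound on the residual without logarithmic loss, and we prove
it directly.

\section{DPLR Algorithm}\label{sec:alg}

In this section and the next, the regularizer need not be the $\ell_1$ norm. Let
\[
F(x)=f(x)+p(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,
\]
where $p$ is proper, closed and convex, and let $\xs$ be a minimizer of $F$. We
start at $0\in\dom p$; other starting points are handled by translation. The
method has a threshold $\tau\in(0,\infty]$. When $\tau<\infty$ we assume that $F$
has bounded level sets. This holds for BPDN and for least squares on an
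$\ell_1$ ball. The vector $A^tb$ is computed once, at the start.

The metric has the form
\[
H=\sigma D+B .
\]
Here $\sigma>0$, and $D$ is the diagonal projector that sets the coordinates in an
index set $W$ to zero. The low-rank matrix $B$ is the part of $Q$ learned so far,
and we write $E=Q-B$ for the rest. The model of $F$ at a point $y$ is
\begin{equation}\label{model}
\begin{aligned}
M_H(u,y)&=f(y)+\ip{\nabla f(y)}{u-y}+\tfrac12\|u-y\|_H^2+p(u)\\
&=F(u)-\tfrac12\|u-y\|_E^2+\tfrac{\sigma}{2}\|D(u-y)\|^2 .
\end{aligned}
\end{equation}
By the first expression, minimizing it requires no products once $Qy$ is known.

\subsection{Updating $B$}

The operation $\mathrm{Update}(v)$ is the symmetric rank-one formula
\[
B\leftarrow B+\frac{(Ev)(Ev)^t}{v^tEv}\qquad\text{if }v^tEv>0 .
\]
Otherwise it leaves $B$ unchanged. It needs only the vector $Qv$. The following
facts are standard.

\begin{prop}\label{sr1}
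Start from $B=0$ and apply any sequence of updates. Then $B$ is nondecreasing in
the semidefinite order and $0\preceq B\preceq Q$. After $\mathrm{Update}(v)$, the
equation $Ev=0$ holds at all later times.
\end{prop}

\begin{proof}
If $E\succeq0$, then $(u^tEv)^2\le(u^tEu)(v^tEv)$ for all $u$. Hence the new
matrix $E'$ satisfies $0\preceq E'\preceq E$. If $v^tEv>0$, substitution gives
$E'v=0$. If $v^tEv=0$, then $Ev=0$ already. Any later matrix $E''$ satisfies
$0\le v^tE''v\le v^tE'v=0$, so $E''v=0$.
\end{proof}

\subsection{The Iteration}

A trial point is accepted if the model majorizes $F$ there, which is the
hypothesis used in the analysis of IMRO. A failed test is answered by two updates
of $B$.

\begin{alg}[DPLR]\label{dplr}
Given $\sigma$ and $\tau$, set $x=z=0$, $\omega=0$, $B=0$ and $W=\emptyset$. Repeat
the following.
\begin{enumerate}
\item Let $\alpha>0$ solve $\sigma\alpha^2=\omega+\alpha$, and put
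$y=(\omega x+\alpha z)/(\omega+\alpha)$.
\item Let $\hat x$ minimize $M_H(\cdot,y)$. Put $d=\hat x-y$ and compute $Qd$.
\item If $d^tEd>\sigma\|Dd\|^2$, the step is \emph{rejected}. Put
$v=Ed/\sqrt{d^tEd}$, perform $\mathrm{Update}(d)$ and then $\mathrm{Update}(v)$,
and return to step 1.
\item Otherwise put $g=-\sigma Dd$. Let $\theta$ be the largest number in $[0,1]$
with $\|z-\theta\alpha g\|_\infty\le\tau$. Set, simultaneously,
\[
x\leftarrow\frac{(1-\theta)\omega x+\theta(\omega+\alpha)\hat x}{\omega+\theta\alpha},
\qquad z\leftarrow z-\theta\alpha g,\qquad \omega\leftarrow\omega+\theta\alpha .
\]
\item If $\theta=1$, the step is \emph{full}. Otherwise it is \emph{short}: choose
one index $j$ with $g_j\ne0$ and $|z_j|=\tau$, add it to $W$, and perform
$\mathrm{Update}(e_j)$.
\end{enumerate}
\end{alg}

We consider two variants. In the \emph{fixed} variant, $\sigma$ never changes. The
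\emph{adaptive} variant starts from $\sigma=L$, where $L>0$ and $L\ge\|A\|^2$. It
doubles $\sigma$ after a rejected step and halves it after a full step, as in the
line search of \cite{Nes}.

\subsection{Validity of DPLR}

We always have $\|z\|_\infty\le\tau$, so $\theta$ exists. At the first accepted
step $z=0$ and hence $\theta>0$, so the denominator in step 4 is always positive.
If $\theta<1$, some coordinate blocks the step, and it qualifies in step 5. Since
$g$ vanishes on $W$, this index is new, and its coordinate of $z$ never moves
again. Thus $|W|$ is the number of short steps. Together with Property~\ref{sr1},
this gives
\begin{equation}\label{frozen}
|z_j|=\tau\quad(j\in W),\qquad E=DED .
\end{equation}

\begin{clm}
The minimizer in step 2 exists.
\end{clm}

\begin{proof}
If $\tau=\infty$, then $W=\emptyset$ and $H\succ0$. Let $\tau<\infty$. A proper
closed convex function with no direction of recession attains its minimum
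\cite[Theorem 27.2]{Roc}. Suppose that $M_H(tv,y)$ is nonincreasing in $t\ge0$ for
some $v\ne0$. Since $p$ has an affine minorant, $v^tHv=0$. Hence $Dv=0$, and
$Ev=0$ by \eqref{frozen}. By \eqref{model}, $F(tv)$ is then nonincreasing too. This
contradicts the boundedness of the level sets.
\end{proof}

\begin{clm}\label{cost}
A full step costs one $Q$-product. A short or rejected step costs two.
\end{clm}

\begin{proof}
We store $Qx$ and $Qz$, which determine $Qy$. Step 2 computes $Qd$. This gives
$Q\hat x$, and by \eqref{frozen} it also gives $QDd=Qd-B(\I-D)d$. The stored
vectors can therefore be renewed without further products. The only other
$Q$-products are $Qv$ in step 3 and $Qe_j$ in step 5.
\end{proof}

\section{Convergence of DPLR}\label{sec:cnv}

The lemmas of this section hold for both variants. The first explains the second
update in step 3. That update makes the vectors $v$ from different rejections
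orthogonal, so each rejection accounts for a separate large singular value.

\begin{lem}\label{reject}
Let $r\ge0$ be an integer and let $\Lambda\ge s_{r+1}(A)^2$. At most $r$ steps
with $\sigma\ge\Lambda$ are rejected.
\end{lem}

\begin{proof}
Consider a rejected step. By \eqref{frozen} we have $v=Dv$, so
\[
\|v\|^2\|Dd\|^2\ge\ip{v}{d}^2=d^tEd>\sigma\|Dd\|^2 .
\]
Hence $\|v\|^2>\sigma$.

Suppose that $r+1$ steps with $\sigma\ge\Lambda$ are rejected, and call their
vectors $v^1,\dots,v^{r+1}$, in order. Let $i<l$. The vector $v^l$ lies in the range
of the symmetric matrix $E$ at the time when $v^l$ is formed. By
Property~\ref{sr1}, $v^i$ lies in the kernel of that matrix. So the vectors are
pairwise orthogonal.

Each operation $\mathrm{Update}(d)$ adds $vv^t$ to $B$. Therefore
$\sum_iv^i(v^i)^t\preceq Q$. The left side has the $r+1$ eigenvalues
$\|v^i\|^2>\Lambda$. It follows that $s_{r+1}(A)^2>\Lambda$, a contradiction.
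\end{proof}

The next inequality is the counterpart of \cite[Lemma 2.3]{BT}. Its constant is
$\sigma$, however large $B$ may be.

\begin{lem}\label{cut}
At a full or short step, for every $u$,
\[
F(u)\ge F(\hat x)+\ip{g}{u-y}+\frac{\|g\|^2}{2\sigma}.
\]
\end{lem}

\begin{proof}
Let $\underline F(u)=F(u)-\frac12\|u-y\|_E^2$. This function is at most $F$. It is
convex, because its quadratic part has Hessian $B$. By \eqref{model}, the
optimality condition for $\hat x$ is $g\in\partial\underline F(\hat x)$. Since
$\ip{g}{d}=-\|g\|^2/\sigma$, we obtain
\[
F(u)\ge\underline F(\hat x)+\ip{g}{u-\hat x}
=\underline F(\hat x)+\ip{g}{u-y}+\frac{\|g\|^2}{\sigma}.
\]
The step was not rejected, so
$\underline F(\hat x)\ge F(\hat x)-\frac\sigma2\|Dd\|^2=F(\hat x)-\|g\|^2/(2\sigma)$.
\end{proof}

\begin{lem}\label{invar}
At all times, for every $u\in\dom p$,
\begin{equation}\label{inv}
\omega\,(F(x)-F(u))\le\ip{z}{u}-\tfrac12\|z\|^2 .
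\end{equation}
The weight $\omega$ never decreases. A full step increases $\sqrt\omega$ by at
least $1/(2\sqrt\sigma)$ and leaves $\omega\ge1/\sigma$, where $\sigma$ is the value
used in that step.
\end{lem}

\begin{proof}
Inequality \eqref{inv} holds initially, and a rejected step does not affect it. At
any other step, apply Lemma~\ref{cut} at $x$ with weight $\omega$ and at $u$ with
weight $\alpha$. By the definitions of $y$ and $\alpha$,
\[
\omega F(x)+\alpha F(u)\ge(\omega+\alpha)F(\hat x)+\alpha\ip{g}{u-z}
+\tfrac12\alpha^2\|g\|^2 .
\]
Together with \eqref{inv}, this gives
\begin{equation}\label{invfull}
(\omega+\alpha)(F(\hat x)-F(u))\le\ip{z-\alpha g}{u}-\tfrac12\|z-\alpha g\|^2 .
\end{equation}
Add $1-\theta$ times \eqref{inv} to $\theta$ times \eqref{invfull}. By convexity of
$F$ and of $\|\cdot\|^2$, the sum implies \eqref{inv} for the new values.

At a full step, $\alpha=\sqrt{(\omega+\alpha)/\sigma}$. Hence
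\[
\sqrt{\omega+\alpha}-\sqrt\omega\ge\frac{\alpha}{2\sqrt{\omega+\alpha}}
=\frac1{2\sqrt\sigma}.
\]
Finally, $\sigma\alpha^2\ge\alpha$ gives $\alpha\ge1/\sigma$.
\end{proof}

\begin{cor}\label{bounds}
We have $\omega(F(x)-F(\xs))\le\frac12\|\xs\|^2$. If $\tau<\infty$ and
$\|\xs\|_1\le R$, then also
\[
\omega\,(F(x)-F(\xs))\le\tau R-\tfrac12\tau^2|W|,\qquad |W|\le 2R/\tau .
\]
\end{cor}

\begin{proof}
Take $u=\xs$ in \eqref{inv}. Maximizing the right side over $z$ gives the first
bound. The second follows from $\|z\|_\infty\le\tau$ and \eqref{frozen}. Its left
side is nonnegative, which gives the bound on $|W|$.
\end{proof}

\begin{thm}\label{fixed}
Let $r\ge0$ and $T\ge1$ be integers. Run the fixed variant with $\sigma>0$ and
$\sigma\ge s_{r+1}(A)^2$, and let $k$ count the full steps. In each of the following
cases at most $T+2r$ $Q$-products are used.
\begin{enumerate}
\item If $\tau=\infty$ and we stop when $k=T$, then
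\[
F(x)-F(\xs)\le\frac{2\sigma\|\xs\|^2}{(T+1)^2}.
\]
\item Let $T\ge4$, $R>0$, $\|\xs\|_1\le R$ and $\tau=6R/T$. If we stop as soon as
$k+2|W|\ge T-1$, then
\[
F(x)-F(\xs)\le\frac{27\sigma R^2}{T^3}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
At most $r$ steps are rejected, by Lemma~\ref{reject}. Every other step increases
$k+2|W|$ by one or two. So the method stops, and in both cases $k+2|W|\le T$ at
that time. Claim~\ref{cost} gives the number of $Q$-products.

If $k\ge1$, Lemma~\ref{invar} gives $\omega\ge(k+1)^2/(4\sigma)$. The first case now
follows from Corollary~\ref{bounds}.

In the second case put $t=|W|/T$. Corollary~\ref{bounds} gives $t\le1/3$. Thus
$k+1\ge(1-2t)T\ge T/3>1$, and
\[
F(x)-F(\xs)\le\frac{4\sigma}{(1-2t)^2T^2}\cdot\frac{6R^2}{T}(1-3t)
\le\frac{27\sigma R^2}{T^3}.
\]
The last inequality holds because $9(1-2t)^2-8(1-3t)=(1-6t)^2\ge0$.
\end{proof}

For $r=0$ the two cases recover the bounds of \cite{BT} and \cite{Ouyang}. The
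theorem shows that each of the largest singular values can be removed from these
bounds at the price of two $Q$-products. The adaptive variant obtains a similar
gain while knowing no more about the spectrum than IMRO-1D does.

\begin{thm}\label{adaptive}
For $k\ge1$ put $r=\lfloor k/4\rfloor$ and
$\Lambda_k=\max\{s_{r+1}(A)^2,\,2^{-r}L\}$. Let $x^k$ be the value of $x$ after $k$
full steps of the adaptive variant.
\begin{enumerate}
\item If $\tau=\infty$, then for every $k$ the point $x^k$ costs at most $3k$
$Q$-products, and $F(x^k)-F(\xs)\le16\Lambda_k\|\xs\|^2/k^2$.
\item If $R>0$, $\|\xs\|_1\le R$ and $\tau=R/k$, then $x^k$ costs at most $7k$
$Q$-products, and $F(x^k)-F(\xs)\le32\Lambda_kR^2/k^3$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{reject}, no step with $\sigma=L$ is rejected. So $\sigma\le L$
throughout, and the rejected steps never outnumber the full steps. There are no
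short steps in the first case, and at most $2k$ in the second by
Corollary~\ref{bounds}. Claim~\ref{cost} gives the costs.

Put $\Phi=\max\{0,\lceil\log_2(\sigma/(2\Lambda_k))\rceil\}$. Initially $\Phi\le r$.
It increases only at a rejected step with $\sigma>\Lambda_k$, and then by one. By
Lemma~\ref{reject} this happens at most $r$ times. Every full step with
$\sigma>2\Lambda_k$ decreases $\Phi$ by one, so there are at most $2r\le k/2$ such
steps. At least $k/2$ full steps therefore have $\sigma\le2\Lambda_k$, and
Lemma~\ref{invar} gives $\omega\ge k^2/(32\Lambda_k)$. Corollary~\ref{bounds}
completes the proof.
\end{proof}

\section{BAP -- A Finitely Terminating Method}\label{sec:bap}

We now keep the $\ell_1$ regularizer and allow a general loss:
\begin{equation}\label{gen}
\min_x\ \phi(Ax)+\lambda\|x\|_1 .
\end{equation}
The function $\phi:\R^m\to\R\cup\{\infty\}$ is known, proper, closed, convex and
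bounded below. Both \eqref{BP} and \eqref{BPDN} have this form, as does
$\ell_1$-regularized logistic regression. Put
\[
h(y)=\phi^*(-\lambda y),\qquad P_W=\{y:\ |a_j^ty|\le1\text{ for }j\in W\},
\qquad P=P_{\{1,\dots,n\}} .
\]
Since $\phi$ is bounded below, $0\in\dom h$. The Fenchel--Young inequality gives
\begin{equation}\label{weak}
\phi(Ax)+\lambda\|x\|_1\ge-h(y)\qquad(x\in\R^n,\ y\in P).
\end{equation}
The dual problem is to minimize $h$ over $P$. We assume that it has a solution
$\ys$, and we put $\xi=A^t\ys$. For BPDN,
\[
h(y)=\tfrac12\lambda^2\|y\|^2-\lambda\ip{b}{y},\qquad \ys=(b-A\xs)/\lambda .
\]

At most $4\|\xi\|^2$ indices have $|\xi_j|>1/2$. Thus most dual constraints have a
large slack at $\ys$. When BAP comes close to a constraint that it has not seen, it
moves away from it as though that constraint were one of these. The move brings it
nearer to $\ys$ except for a limited number of indices, and no index is used twice.
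When no unseen constraint is close, it can optimize over a ball without violating
any of them.

Let $C_W$ denote the closure of $P_W\cap\dom h$.

\begin{alg}[BAP]\label{bap}
Given $\gamma\in(0,1/2)$ and $M>0$ with $M\ge\max_j\|a_j\|$, set $z=0$ and
$W=\emptyset$. Repeat the following.
\begin{enumerate}
\item Let $y$ be the projection of $z$ on $C_W$, and compute $A^ty$.
\item (\emph{Perceptron step.}) If $|a_j^ty|>1-\gamma$ for some $j\notin W$, choose
one such $j$, compute $a_j=Ae_j$, and add $j$ to $W$. Set
\[
z=y-\frac{\gamma}{M^2}\sgn(a_j^ty)\,a_j
\]
and return to step 1.
\item (\emph{Ball step.}) Otherwise let $z$ minimize $h$ over
$\{u\in P_W:\|u-y\|\le\gamma/M\}$. If $z$ minimizes $h$ over all of $P_W$, stop and
return a minimizer of \eqref{gen} among the vectors supported on $W$.
\end{enumerate}
\end{alg}

All subproblems, including the stopping test, involve only the stored columns
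$a_j$ with $j\in W$. An iteration therefore costs two products if it is a perceptron
step and one if it is a ball step. The set in step 3 is compact, and it meets
$\dom h$ because $y\in C_W$. So $z$ exists and $h(z)$ is finite.

\begin{lem}\label{correct}
Every ball step produces a point $z\in P$. If BAP stops, its output exists and
solves \eqref{gen}.
\end{lem}

\begin{proof}
For $j\notin W$ we have $|a_j^tz|\le1-\gamma+M\|z-y\|\le1$. Hence $z\in P$.

Suppose that $z$ minimizes $h$ over $P_W$. The origin lies in $\dom h$ and in the
interior of $P_W$. By the subdifferential sum rule \cite[Theorem 23.8]{Roc},
$-\partial h(z)$ meets the normal cone of $P_W$ at $z$. This cone consists of the
vectors $\lambda Ax$ such that $x$ is supported on $W$ and $x_j\,a_j^tz=|x_j|$ for
all $j$. Since $\partial h(z)=-\lambda\,\partial\phi^*(-\lambda z)$, one such $x$
satisfies $Ax\in\partial\phi^*(-\lambda z)$. Then
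\[
\phi(Ax)+h(z)=-\lambda\ip{Ax}{z}=-\lambda\|x\|_1 .
\]
By \eqref{weak}, this $x$ solves \eqref{gen}. So the problem restricted to $W$ has a
minimizer, and each of its minimizers solves \eqref{gen}.
\end{proof}

\begin{lem}\label{fejer}
Let $\Delta=(M^2/\gamma)\|z-\ys\|^2$. An iteration that makes a perceptron step with
index $j$ changes $\Delta$ by at most $-(2-3\gamma-2|\xi_j|)$. An iteration that makes
a ball step and does not stop changes $\Delta$ by at most $-\gamma$.
\end{lem}

\begin{proof}
Since $\ys\in C_W$, the projection in step 1 does not increase the distance to $\ys$.
It suffices to compare the new $z$ with $y$.

At a perceptron step, $\sgn(a_j^ty)\,a_j^t(y-\ys)\ge1-\gamma-|\xi_j|$. Therefore
\[
\|z-\ys\|^2\le\|y-\ys\|^2-\frac{2\gamma}{M^2}(1-\gamma-|\xi_j|)+\frac{\gamma^2}{M^2},
\]
which is the first assertion.

At a ball step that does not stop, there is a point $w\in P_W$ with $h(w)<h(z)$. By
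convexity $z$ cannot be interior to the ball, so $\|z-y\|=\gamma/M$.
Lemma~\ref{correct} gives $z\in P$, and hence $h(\ys)\le h(z)$. For $t\in(0,1]$ the
point $w_t=(1-t)\ys+tw$ thus lies in $P_W$ and satisfies $h(w_t)<h(z)$. If
$\ip{y-z}{w_t-z}$ were positive, a small move from $z$ toward $w_t$ would stay in
the ball and decrease $h$. This is impossible. Letting $t\to0$, we get
$\ip{y-z}{\ys-z}\le0$. Consequently
\[
\|y-\ys\|^2\ge\|z-\ys\|^2+\gamma^2/M^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{finite}
Let $\ys$ be any dual solution, and let $\nu$ be the number of indices $j$ with
$|a_j^t\ys|>1-2\gamma$. BAP returns an exact solution of \eqref{gen} after at most
\[
1+8\nu+2M^2\|\ys\|^2/\gamma^2
\]
products. If $\gamma=1/4$, the number of products is also at most
\[
1+16M^2\|\ys\|^2+6\|A^t\ys\|^2 .
\]
\end{thm}

\begin{proof}
Consider any initial sequence of iterations that do not stop, and let $\beta$ of them
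be ball steps. They use $\beta+2|W|$ products. Initially $\Delta=M^2\|\ys\|^2/\gamma$,
and $\Delta$ is never negative. Lemma~\ref{fejer} gives
\begin{equation}\label{count}
\gamma\beta+\sum_{j\in W}(2-3\gamma-2|\xi_j|)\le M^2\|\ys\|^2/\gamma .
\end{equation}
Each term of the sum is at least $-3\gamma$, and all but at most $\nu$ of them are at
least $\gamma$. Hence
\[
\beta+|W|\le4\nu+M^2\|\ys\|^2/\gamma^2 .
\]
So BAP stops, and its output is optimal by Lemma~\ref{correct}. The last iteration
costs one product, which proves the first bound.

For $\gamma=1/4$ we use $\frac54-2t\ge\frac12-\frac43t^2$, which is equivalent to
$(t-\frac34)^2\ge0$. Then \eqref{count} yields
$\frac14(\beta+2|W|)\le4M^2\|\ys\|^2+\frac43\|\xi\|^2$. This proves the second bound.
\end{proof}

\begin{cor}\label{exact}
Let $L>0$ and $L\ge\|A\|^2$. With $\gamma=1/4$ and $M=\sqrt L$, BAP solves BPDN exactly
with at most
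\[
1+22\,L\,\|b-A\xs\|^2/\lambda^2
\]
products.
\end{cor}

Since $F(\xs)\le F(0)$, this count never exceeds $1+22L\|b\|^2/\lambda^2$. If $Ax=b$ is
solvable, it even stays bounded as $\lambda\to0$. To see this, let $\bar y$ maximize
$\ip{b}{y}$ over $P$. The inequalities $h(\ys)\le h(\bar y)$ and
$\ip{b}{\ys}\le\ip{b}{\bar y}$ imply $\|\ys\|\le\|\bar y\|$ for every $\lambda$.

The first bound of Theorem~\ref{finite} is suited to sparse recovery. Suppose that the
columns have unit norm, and that basis pursuit has a dual solution with
$\|\ys\|^2=O(s)$ and $|a_j^t\ys|\le1/2$ for all but $s\ge1$ indices. Then BAP solves
basis pursuit exactly with $O(s)$ products, whatever the dynamic range of the signal.

\section{Optimality of the Bounds}\label{sec:opt}

We first show that a square Gaussian system cannot be solved accurately with few
products. We then embed such a system in a BPDN instance satisfying \eqref{class}. The
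following moment estimate is classical, and we include its short proof.

\begin{lem}\label{chi}
Let $w\in\R^l$ be Gaussian, $l\ge5$, and let $\mu\in\R^l$. Then
$\E\|\mu-w\|^{-2}\le1/(l-4+\|\mu\|^2)$.
\end{lem}

\begin{proof}
The variable $\|\mu-w\|^2$ is distributed as a chi-square variable with $l+2J$ degrees
of freedom, where $J$ is Poisson with mean $\|\mu\|^2/2$. The expectation in question
is therefore $S=\E[1/(l-2+2J)]$. The Poisson identity
$(\E J)\,\E\varphi(J)=\E[J\varphi(J-1)]$ gives
\[
\|\mu\|^2S=\E\frac{2J}{l-4+2J}=1-(l-4)\,\E\frac1{l-4+2J}\le1-(l-4)S .\qedhere
\]
\end{proof}

\begin{lem}\label{gauss}
Let $G\in\R^{N\times N}$ be Gaussian, and let $q$ be an integer with $1\le q\le N/20$.
Suppose that a randomized algorithm makes fewer than $q$ products with $G$ or $G^t$ and
returns $\tilde x$. Then
\[
\Pr\Big[\|G\tilde x-e_1\|\le\frac1{20\sqrt N}\Big]\le\frac1{10}.
\]
\end{lem}

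\begin{proof}
We condition on the random choices of the algorithm. By adding queries, we may assume
that it makes exactly $q$ products, the last of which is $G\tilde x$.

\emph{The unexplored block.} We construct increasing $\sigma$-fields $\mathcal F_i$ that
contain the first $i$ answers. We also construct $\mathcal F_i$-measurable matrices
$Z_i\in\R^{(N-i)\times N}$ and $U_i,V_i\in\R^{N\times(N-i)}$, the last two with
orthonormal columns. With $G_i=U_i^tGV_i$, they will have three properties:
\begin{enumerate}
\item[(a)] $G_i$ is Gaussian and independent of $\mathcal F_i$;
\item[(b)] $G-U_iG_iV_i^t$ is $\mathcal F_i$-measurable;
\item[(c)] $Z_iG=G_iV_i^t$.
\end{enumerate}
Start with $Z_0=U_0=V_0=\I$ and the trivial $\sigma$-field. Given the objects at stage
$i$, put $l=N-i$.

Suppose that the next query is $Gx$. Choose a unit vector $v$ whose span contains
$V_i^tx$. By (b), the answer is determined by $\mathcal F_i$ and $G_iv$. Put
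$\chi=\|G_iv\|$ and $u=G_iv/\chi$. Complete $u$ and $v$ to orthogonal matrices $[u\ U]$
and $[v\ V]$ by a fixed measurable rule. Then
\begin{equation}\label{right}
[u\ U]^tG_i[v\ V]=\begin{pmatrix}\chi&w^t\\0&G_{i+1}\end{pmatrix},
\qquad\text{and we put}\quad T=U^t .
\end{equation}
If the next query is $G^tx$, choose a unit vector $u$ whose span contains $U_i^tx$. The
answer is determined by $\mathcal F_i$ and $G_i^tu$. Put $\chi=\|G_i^tu\|$ and
$v=G_i^tu/\chi$. Now
\begin{equation}\label{left}
[u\ U]^tG_i[v\ V]=\begin{pmatrix}\chi&0\\w&G_{i+1}\end{pmatrix},
\qquad\text{and we put}\quad T=U^t-\frac{wu^t}{\chi}.
\end{equation}
In both cases, rotational invariance shows that the pair $(w,G_{i+1})$ has independent
standard normal entries. It is independent of $\mathcal F_i$ and of the exposed vector,
which is $G_iv$ or $G_i^tu$ respectively. Let $\mathcal F_{i+1}$ be generated by
$\mathcal F_i$, the exposed vector and $w$. Set $U_{i+1}=U_iU$, $V_{i+1}=V_iV$ and
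$Z_{i+1}=TZ_i$. Properties (a) and (b) are preserved. So is (c), because
$TG_i=G_{i+1}V^t$ in both cases.

\emph{The effect of one query.} We claim that every $\mathcal F_i$-measurable nonzero
$c\in\R^l$ satisfies
\begin{equation}\label{moments}
\E\big[\|Tc\|^2\mid\mathcal F_i\big]\le\frac{l}{l-5}\|c\|^2,\qquad
\E\big[\|Tc\|^{-2}\mid\mathcal F_i\big]\le\frac{l}{l-5}\|c\|^{-2}.
\end{equation}
All expectations in the proof of this claim are conditional on $\mathcal F_i$.

In case \eqref{right} we have $\|Tc\|\le\|c\|$, and $u$ is uniform on the sphere. Hence
$\|c\|^2/\|Tc\|^2$ is distributed as $1+\zeta_1^2/(\zeta_2^2+\dots+\zeta_l^2)$ for a
Gaussian vector $\zeta$. Its mean is $1+1/(l-3)\le l/(l-5)$.

In case \eqref{left} we have $Tc=c_2-c_1w/\chi$, where $c_1=u^tc$ and $c_2=U^tc$ are
$\mathcal F_i$-measurable. The variable $\chi^2$ is chi-square with $l$ degrees of
freedom. Thus $\E\|Tc\|^2=\|c_2\|^2+c_1^2(l-1)/(l-2)$, which gives the first bound. The
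second is trivial if $c_1=0$. Otherwise, apply Lemma~\ref{chi} in dimension $l-1$
conditionally on $\chi$, and then Jensen's inequality for a concave function of
$\chi^2$:
\[
\E\|Tc\|^{-2}\le\E\frac{\chi^2}{(l-5)c_1^2+\chi^2\|c_2\|^2}
\le\frac{l}{(l-5)c_1^2+l\|c_2\|^2}\le\frac{l}{(l-5)\|c\|^2}.
\]
This proves \eqref{moments}.

\emph{The residual.} Since $N\ge20$, at every stage $l-5\ge N-q-4\ge3N/4$. The product
of the $q$ factors $l/(l-5)$ is therefore at most $\exp(20q/(3N))\le e^{1/3}<2$.
Applying \eqref{moments} to the columns of $Z_i$ gives
\[
\E\|Z_q\|_F^2\le2N,\qquad \E\|Z_qe_1\|^{-2}\le2 .
\]
The last query was $G\tilde x$, so $V_q^t\tilde x=0$. By (c),
$Z_q(G\tilde x-e_1)=-Z_qe_1$. The Cauchy--Schwarz inequality now yields
\[
\E\|G\tilde x-e_1\|^{-1}\le\E\frac{\|Z_q\|_F}{\|Z_qe_1\|}\le2\sqrt N ,
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{thm}\label{main}
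Fix $\lambda,R_1,R_2,Y>0$, a sequence $L_1\ge L_2\ge\cdots>0$, and $\epsilon\ge0$. Let
$\mathcal P$ be the set of BPDN instances, of all dimensions, that have a minimizer
satisfying \eqref{class}. Let $K$ be defined by \eqref{Kdef}.
\begin{enumerate}
\item There is a deterministic algorithm that, on every instance in $\mathcal P$, finds
$x$ with $F(x)-F(\xs)\le\epsilon$ using at most $23K$ products.
\item For every randomized algorithm that uses fewer than
$\lfloor(K-1)/40960\rfloor$ products, there is an instance in $\mathcal P$ on which its
output satisfies $F(x)-F(\xs)>\epsilon$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bound.} If $K\ge L_1Y^2$, Corollary~\ref{exact} gives an exact solution with
at most $22K+1$ products. Otherwise $\psi(K)\le\epsilon$, and we apply
Theorem~\ref{fixed} with $r=K$, $\sigma=L_{K+1}$ and $T=4K$. We use its first case if
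$R_2^2\le R_1^2/K$, and its second case with $R=R_1$ if not. The error is at most
$\psi(K)$. The cost is at most $6K$ $Q$-products and the product $A^tb$, or $12K+1$
products in all.

\emph{Lower bound.} Put $N=\lfloor(K-1)/2^{11}\rfloor$ and
$q=\lfloor N/20\rfloor=\lfloor(K-1)/40960\rfloor$. We may assume $q\ge1$. Both conditions
in \eqref{Kdef} fail at $K-1$, and $k^2\psi(k)$ is nonincreasing. Therefore
\begin{equation}\label{Nprop}
2N<L_1Y^2,\qquad \psi(N)\ge2^{22}\psi(K-1)>2^{22}\epsilon .
\end{equation}
Define
\[
t=\min\Big\{R_1,\frac{R_2\sqrt N}2\Big\},\qquad \rho=\frac{t}{8\sqrt{2N}},\qquad
\kappa=\sqrt{\frac{L_1}{2N}},\qquad c=\sqrt{\frac{L_{N+1}}{9N}} .
\]
Let $J=\frac1{\sqrt2}[\,\I\ \ {-\I}\,]\in\R^{N\times2N}$, let $G\in\R^{N\times N}$ be
Gaussian, and set
\[
A=\begin{pmatrix}\kappa\mathbf 1^t\\ cGJ\end{pmatrix},\qquad
b=\begin{pmatrix}\kappa t+\lambda/\kappa\\ c\rho e_1\end{pmatrix}.
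\]

Call $G$ \emph{good} if it is invertible, $\|G\|\le3\sqrt N$ and $\|G^{-1}e_1\|\le8$. We
have $\Pr[\|G\|>3\sqrt N]\le e^{-N/2}$ by \cite[Theorem II.13]{DS}. The number
$1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the others,
so it is the absolute value of a standard normal variable. Hence
$\Pr[\|G^{-1}e_1\|>8]\le\frac18\sqrt{2/\pi}<0.1$. Thus $G$ is good with probability at
least $0.9-e^{-10}$.

We check that a good $G$ gives an instance in $\mathcal P$. Since $J\mathbf 1=0$ and
$JJ^t=\I$, the matrix $AA^t$ is block diagonal with blocks $L_1$ and
$c^2GG^t\preceq L_{N+1}\I$. So $s_j(A)^2\le L_j$ for all $j$. Let $u=\rho G^{-1}e_1$,
with positive and negative parts $u_+$ and $u_-$. Then $\|u\|\le t/\sqrt{2N}$ and
$\sqrt2\|u\|_1\le t$. The vector
\[
\xs=\sqrt2\begin{pmatrix}u_+\\u_-\end{pmatrix}+\frac{t-\sqrt2\|u\|_1}{2N}\,\mathbf 1
\]
is nonnegative and satisfies
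\[
J\xs=u,\qquad \|\xs\|_1=t\le R_1,\qquad
\|\xs\|\le\frac{t}{\sqrt N}+\frac{t}{\sqrt{2N}}\le R_2 .
\]
The residual $b-A\xs$ has first entry $\lambda/\kappa$ and all other entries zero.
Therefore $A^t(b-A\xs)=\lambda\mathbf 1\in\lambda\,\partial\|\xs\|_1$, and $\xs$ is a
minimizer. By \eqref{Nprop}, $\|b-A\xs\|=\lambda/\kappa\le\lambda Y$. So \eqref{class}
holds. The same optimality condition gives, for every $x$,
\begin{equation}\label{gap}
F(x)-F(\xs)\ge\tfrac12\|A(x-\xs)\|^2\ge\tfrac12c^2\rho^2\|G(Jx/\rho)-e_1\|^2 .
\end{equation}

Now run the given algorithm on $(A,b)$. If $G$ is not good and the algorithm fails to
give an output within its budget, let the output be $0$. The vector $b$ does not depend
on $G$, and each product with $A$ or $A^t$ can be simulated by one product with $G$ or
$G^t$. So Lemma~\ref{gauss} applies to $\tilde x=Jx/\rho$. With probability at least
$0.8-e^{-10}>3/4$, the matrix $G$ is good and $\|G\tilde x-e_1\|^2>1/(400N)$. In that
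event, \eqref{gap} and \eqref{Nprop} give
\[
F(x)-F(\xs)\ge\frac{c^2\rho^2}{800N}=\frac{L_{N+1}t^2}{921600\,N^3}
\ge\frac{\psi(N)}{2^{22}}>\epsilon .
\]
By averaging, there is a good $G$ for which this happens with probability at least
$3/4$ over the random choices of the algorithm.
\end{proof}

\section{Conclusion}\label{sec:con}

Theorem~\ref{main} gives the number of matrix-vector products needed for BPDN under the
bounds \eqref{class}, without logarithmic factors. Randomization improves this number
by at most a constant factor. DPLR replaces the Lipschitz constant in the rates of
FIMRO, FISTA and Ouyang's method by an eigenvalue of $A^tA$ whose index grows with the
iteration count. BAP brings the error to zero after $O(1+\|A\|^2\|\ys\|^2)$ products,
and taking $\epsilon=0$ in Theorem~\ref{main} shows that this order is sharp.

Two questions remain. IMRO stores a constant number of vectors, whereas our methods may
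store one for each product, and we do not know whether the same bounds are attainable
with constant memory. Also, the $O(1/k)$ theorem of \cite{KV} allows any smooth convex
$f$, while the analysis of DPLR uses a constant Hessian. It would be useful to know how
far Lemma~\ref{reject} extends beyond quadratics.

\end{document}
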